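\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tb}{\tilde\beta}

\title{The worst-case price of heredity in pruning\\ regression models with interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bickel, Ritov and Tsybakov showed that a regression estimator with normalized regressors and coefficients of unit $\ell_1$ norm can be pruned to $K$ terms at a cost of order $1/K$ in prediction loss. We study this cost when the pruned model must be hereditary, that is, must contain all the sub-products of each of its interactions. For interactions of order at most $r$ between basis functions with values in $[0,1]$, we determine the worst-case cost over all designs, for every $K$, to within a factor polynomial in $r$. For large $K$ it is $((1+\sqrt2)/2)^{2r}/K$. If $\epsilon\to0$ and $\log(1/\epsilon)=o(r)$, the number of terms necessary and sufficient for a cost $\epsilon$ is $(3+2\sqrt2)^{(1+o(1))\sqrt{r\log(1/\epsilon)}}$, and a single product of $r$ binary variables is least favorable. The upper bounds are attained by randomized procedures that do not use the design.
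\end{abstract}

\section{Introduction}

Consider the regression of a response $Y$ on a vector $\mathbf X=(X_1,\dots,X_d)$, observed at $n$ design points, and let $\|\cdot\|$ be the empirical $L_2$ norm at these points. Each variable $X_i$ takes values in a Euclidean space and comes with basis functions $\psi_{i,1},\dots,\psi_{i,L}$. A \emph{term} is a product
\[
z_S=\prod_{(i,j)\in S}\psi_{i,j}(X_i),
\]
where $S$ contains at most one pair $(i,j)$ for each $i$. Its \emph{order} is $|S|$, and $z_\emptyset=1$. We identify $z_S$ with $S$. A \emph{model} is a set of terms, and the regression function is approximated by a sum $f_\beta=\sum_S\beta_Sz_S$.

\citet{brt}, hereafter BRT, made two proposals in this setting. One is that models should be hierarchical, so that an interaction enters only together with terms of lower order. The other is that a large preliminary fit $\tb$, such as the LASSO, should be pruned to a prescribed number $K$ of terms. They gave two randomized pruning rules for regressors of unit norm. The rule based on Maurey's argument \citep{pisier} returns $\hat\beta$ with at most $K$ non-zero coordinates such that, for every $f$,
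\begin{equation}\label{maurey}
\E^*\|f-f_{\hat\beta}\|^2\le\|f-f_{\tb}\|^2+\frac{\|\tb\|_1^2}{K}.
\end{equation}
Here $\E^*$ is the expectation over the randomization, and the proof only needs $\|z_S\|\le1$. The other rule has a similar remainder. Neither respects the hierarchy: both can keep an interaction and discard its main effects. We ask how far \eqref{maurey} can be strengthened so that the pruned model is hierarchical.

There are two ways to make this precise. Call a model \emph{generated} if each of its terms of order at least two is the product of two of its non-constant terms, depending on disjoint sets of variables. This is the rule behind the search procedure of BRT. Call a model $\cH$ \emph{hereditary} if $S\in\cH$ and $T\subset S$ imply $T\in\cH$. This is the marginality principle of \citet{nelder}, known for pairwise interactions as strong hierarchy, cf.\ \citet{btt}. It makes the model independent of the coding of the basis functions. For example, it then does not matter whether a step function is coded as $1(x>a)$ or as $1(x\le a)$.

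Generated models turn out to be easy to handle, and our subject is hereditary ones. We take basis functions with values in $[0,1]$. This covers the step and ramp functions in the examples of BRT, and the indicators in the highly adaptive lasso of \citet{hal}. Define
\begin{equation}\label{Delta}
\Delta(K,r)=\sup\ \min_{\substack{\cH\text{ hereditary}\\ |\cH|\le K}}\ \min_{g\in\operatorname{span}\cH}\|f_\beta-g\|^2 .
\end{equation}
The supremum is over all $n,d,L$, all designs, all bases with values in $[0,1]$, and all $\beta$ with $\|\beta\|_1\le1$ supported on terms of order at most $r$. Taking $f=f_{\tb}$ shows that no hereditary version of \eqref{maurey} on this class can have a remainder smaller than $\Delta(K,r)\|\tb\|_1^2$. The supremum does not change if the support of $\beta$ is required to be hereditary, since the missing sub-products can be given arbitrarily small coefficients.

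To describe the answer, put
\[
\theta=1+\sqrt2,\qquad \gamma=\theta/2,\qquad \alpha_*=\sqrt2-1,
\]
and $I(\alpha)=(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)$. Define a function $\mathcal E$ on $[0,\infty)$ by
\begin{equation}\label{curve}
\begin{aligned}
\mathcal E\bigl(2\alpha\log\theta-I(\alpha)\bigr)&=I(\alpha), && 0\le\alpha\le\alpha_*,\\
\mathcal E(\rho)&=\rho-2\log\gamma, && \rho\ge\rho_*,
\end{aligned}
\end{equation}
where $\rho_*=2\alpha_*\log\theta-I(\alpha_*)=0.553\ldots$ The two pieces agree at $\rho_*$, because $I(\alpha_*)=\alpha_*\log\theta-\log\gamma$. We prove that, uniformly in $K\ge1$ and $r\ge3$,
\[
\log\Delta(K,r)=-r\,\mathcal E\Bigl(\frac{\log K}{r}\Bigr)+O(\log r).
\]
Thus the rate $1/K$ sets in at about $e^{\rho_*r}\simeq1.74^r$ terms, with the constant $\gamma^{2r}\simeq1.457^r$. We get sharper statements at both ends of the curve. As $K\to\infty$, all limit points of $K\Delta(K,r)$ lie between $(\gamma^r-1)^2$ and $\gamma^{2r}$. If $\epsilon\to0$ and $\log(1/\epsilon)=o(r)$, the smallest $K$ with $\Delta(K,r)\le\epsilon$ satisfies
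\begin{equation}\label{small}
\log K\sim 2\log(1+\sqrt2)\,\sqrt{r\log(1/\epsilon)} .
\end{equation}

The closest earlier work is on polynomial approximation of the product of $r$ bits. For $2^{-r}\le\epsilon\le1/3$, the degree needed for a uniform error $\epsilon$ is of order $\sqrt{r\log(1/\epsilon)}$, cf.\ \citet{ns}, \citet{kls}, \citet{bcwz}. The trade-off between the degree and the $\ell_1$ norm of the coefficients was studied by \citet{bmtw} and by \citet{hv}, who determined it up to constant factors in the exponent. A hereditary model with $K$ terms has degree at most $\log_2K$. These results and Maurey's argument therefore already give the order of magnitude of the right hand side of \eqref{small}, which determines $K$ up to a power. They do not give the constant or the curve \eqref{curve}. In particular, the degree bound yields at best the constant $\log2=0.69\ldots$ in \eqref{small}, whereas the true one is $1.76\ldots$ Hereditary models also appear in approximation theory as downward closed polynomial spaces, see \citet{cm}. There the rates come from summability assumptions on the coefficients, and the loss is the uniform norm or the $L_2$ norm of a fixed product measure.

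The paper has a positive and a negative part. After two simple examples in Section \ref{sec:simple}, we construct two randomized pruning procedures in Section \ref{sec:rand}. In Section \ref{sec:lower} we give examples showing that no procedure does substantially better, even one that knows the design. The main step there is that a good hereditary approximation, restricted to the diagonal, must be small on a particular ellipse in the complex plane. The results are collected in Theorem \ref{main}.

\section{Hierarchical pruning: two simple examples}\label{sec:simple}

Throughout, $r\ge3$, $[r]=\{1,\dots,r\}$, and
\[
A(x)=x_1x_2\cdots x_r .
\]
We write $a\preceq b$ if $a\le r^Cb$ for an absolute constant $C$, and $a\approx b$ if $a\preceq b\preceq a$.

In lower bounds we may use any finitely supported distribution $P$ as the design, with $L_2$ norm $\|\cdot\|_P$. Indeed, for every $\eta>0$ some empirical distribution dominates $(1-\eta)P$. Unless stated otherwise, our examples have binary variables, $L=1$ and $\psi_{i,1}(X_i)=X_i$.

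Let $\pi_q$ be the law of independent Bernoulli($q$) variables $x_i$, and put $\sigma=\sqrt{q(1-q)}$. The functions $\chi_T=\prod_{i\in T}\{(x_i-q)/\sigma\}$ are orthonormal under $\pi_q$. Substituting $x_i=q+\sigma\chi_{\{i\}}$ gives two facts. First,
\begin{equation}\label{inv}
\operatorname{span}\cH=\operatorname{span}\{\chi_T:T\in\cH\}\quad\text{if $\cH$ is hereditary.}
\end{equation}
Second,
\begin{equation}\label{Aexp}
A=\sum_{T\subset[r]}c_{|T|}\chi_T,\qquad c_j=q^{r-j}\sigma^j .
\end{equation}

The naive way to get a hierarchical model is to prune by \eqref{maurey} and then add the missing terms. In the following two situations this is optimal up to a constant.

\begin{example}[Generated models]
Replace ``hereditary'' by ``generated'' in \eqref{Delta}. A term of order at most $r$ belongs to a generated model of size at most $2r-1$, made of its factors and its successive partial products. Pruning to $\lfloor K/(2r-1)\rfloor$ terms, or using $g=0$, gives a loss of at most $\min(1,4r/K)$.

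For the converse take $M=\lceil4K/r\rceil$ independent blocks of $r$ variables. With probability $1/2$ a block consists of ones, and otherwise it has a single zero at a uniformly chosen position. Let $f_\beta$ be the average of the $M$ block products. A generated model contains every factor of each of its terms, so it uses at most $K$ variables. Hence in at least $M/2$ blocks it uses at most $r/2$ variables.

In such a block, a zero falls on an unused variable with probability $u\ge1/4$. The expected conditional variance of the block product, given the used variables, is then $(u/2)/(u+1/2)\ge1/6$. By independence of the blocks, the loss is at least $1/(12M)\ge\frac1{60}\min(1,r/K)$.
\end{example}

\begin{example}[Standardized terms]
Return to hereditary models, but replace the condition $0\le\psi_{i,j}\le1$ by $\|z_S\|=1$ for all $S$. Pruning to $\lfloor K/2^r\rfloor$ terms, or using $g=0$, gives a loss of at most $\min(1,2^{r+1}/K)$.

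For the converse take the design $\pi_{1/2}$ and $\psi_{i,1}=\sqrt2X_i$. Let $f_\beta$ be the average of $M=\lceil2K/(2^r-1)\rceil$ terms of order $r$ in disjoint sets of variables. By \eqref{Aexp}, $f_\beta$ has $M(2^r-1)$ non-constant coefficients equal to $2^{-r/2}/M$ in the basis $\chi_T$. By \eqref{inv}, a hereditary model of size $K$ misses at least half of them. The loss is at least $1/(4M)\ge\frac1{20}\min(1,2^r/K)$.
\end{example}

For hereditary models and bases with values in $[0,1]$, the naive method gives again the bound $2^{r+1}/K$. We now show that in this case one can do exponentially better.

\section{Randomized hereditary selection}\label{sec:rand}

Let the basis functions take values in $[0,1]$, and let $\tb\ne0$ be any estimator supported on terms of order at most $r$. We look for a random function $\hat f$ such that:
\begin{itemize}
\item[(A)] $\hat f$ lies in the span of a small hereditary model,
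\item[(B)] $\E^*(\hat f-f_{\tb})^2$ is small at every point,
\item[(C)] the coefficients of $\hat f$ are computed from $\tb$ alone.
\end{itemize}
If the quantity in (B) is at most $v$, then $(\E^*\|f-\hat f\|^2)^{1/2}\le\|f-f_{\tb}\|+\sqrt v$ for every design and every $f$.

\medskip
\emph{Drawing a term.} Choose $S$ with probability $|\tb_S|/\|\tb\|_1$, and put $w_S=\|\tb\|_1\operatorname{sign}\tb_S$. Let $x^S\in[0,1]^r$ list the factors of $z_S$, padded with ones if $|S|<r$. Then
\[
f_{\tb}=\E^*\,w_SA(x^S).
\]
For $T\subset[r]$, a multilinear polynomial in $x^S_T=(x^S_i)_{i\in T}$ lies in the span of a hereditary model with at most $2^{|T|}$ terms. A union of hereditary models is hereditary. So our task is to estimate $A(x)$ from small random subsets of the coordinates of $x$.

\medskip
\emph{The thinning procedure.} Put $\tau=\sqrt2-1$. Draw $S$ as above, and include each $i\in[r]$ in $T$ independently with probability $\tau$. Set
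\[
V=w_S\prod_{i\in T}\frac{x^S_i-1/2}{\tau}\ \prod_{i\notin T}\frac{1/2}{1-\tau}.
\]
Given $J>0$, let $N$ be Poisson with mean $\nu=J(1+\tau)^{-r}$. Take independent copies $(V_l,T_l)$ of $(V,T)$, independent of $N$, and define
\[
\hat f=\frac1\nu\sum_{l=1}^NV_l,\qquad W=\sum_{l=1}^N2^{|T_l|}.
\]
Then $\hat f$ lies in the span of a hereditary model with at most $\max(W,1)$ terms.

\begin{theorem}\label{thin}
Under the assumptions of this section the following holds.
\begin{itemize}
\item[(i)] $\E^*W=J$ and, for every design and every $f$,
\[
\E^*\|f-\hat f\|^2\le\|f-f_{\tb}\|^2+\gamma^{2r}\,\frac{\|\tb\|_1^2}{J}.
\]
\item[(ii)] $\Delta(K,r)\le4\gamma^{2r}/K$ for all $K\ge1$, and $\limsup_{K\to\infty}K\Delta(K,r)\le\gamma^{2r}$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\E^*W=\nu(1+\tau)^r=J$. Given $S$, the $r$ random factors of $V$ are independent. The $i$th has mean $x_i^S$ and second moment at most
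\[
\frac1{4\tau}+\frac1{4(1-\tau)}=\frac1{4\tau(1-\tau)}.
\]
Hence at every point $\hat f$ has mean $f_{\tb}$ and variance
\[
\frac{\E^*V^2}{\nu}\le\frac{\|\tb\|_1^2}{J}\Bigl(\frac{1+\tau}{4\tau(1-\tau)}\Bigr)^r=\gamma^{2r}\frac{\|\tb\|_1^2}{J}.
\]
This proves (i).

For (ii), repeat the randomization until $W\le K$. This multiplies the bound on $\E^*(\hat f-f_{\tb})^2$ by at most $1/\mathrm P^*(W\le K)$. For $J=K/2$ this probability is at least $1/2$, by Markov's inequality. For $J=(1-\eta)K$, with $\eta\in(0,1)$ and $r$ fixed, it tends to one as $K\to\infty$, since $W$ has variance $O(K)$.
\end{proof}

Theorem \ref{thin} says nothing when $K<\gamma^{2r}$. For small models we have to allow a bias, and we do so by truncating an orthogonal expansion of $A$.

Let $Q$ be uniform on $[0,1]$ and, given $Q$, let $x_1,\dots,x_r$ be independent Bernoulli($Q$). Denote the law of $x$ by $\mu$. For each $D\le r$, the sum $x_1+\dots+x_D$ is uniform on $\{0,\dots,D\}$. A multilinear polynomial attains its extremes over the cube at vertices. Therefore
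\begin{equation}\label{sup}
\sup_{[0,1]^D}h^2\le(D+1)\|h\|_\mu^2
\end{equation}
for every symmetric multilinear polynomial $h$ in $D$ variables.

Let $\ell_k$ be the orthonormal Legendre polynomials on $[0,1]$, with $\ell_k(1)=\sqrt{2k+1}$. For $0\le k\le D\le r$ put
\[
\lambda_{k,D}=\prod_{j=1}^k\frac{D+1-j}{D+1+j}=\frac{D!\,(D+1)!}{(D-k)!\,(D+k+1)!},\qquad \lambda_k=\lambda_{k,r}.
\]
Let $H_{k,D}$ be the symmetric multilinear polynomial which on $\{0,1\}^D$ equals
\begin{equation}\label{H}
H_{k,D}(x_1,\dots,x_D)=\lambda_{k,D}^{-1/2}\,\E\bigl(\ell_k(Q)\mid x_1,\dots,x_D\bigr).
\end{equation}
These are the classical discrete Chebyshev (Hahn) polynomials in $x_1+\dots+x_D$. The eigenvalue computation in the next lemma goes back to \citet{der}.

\begin{lemma}\label{hahn}
\begin{itemize}
\item[(i)] $H_{k,D}$ has degree $k$, and $H_{0,D},\dots,H_{D,D}$ form an orthonormal basis, under $\mu$, of the symmetric functions on $\{0,1\}^D$.
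\item[(ii)] The average of $H_{k,D}(x_T)$ over all $T\subset[r]$ of size $D$ equals $(\lambda_{k,D}/\lambda_k)^{1/2}H_{k,r}(x)$.
\item[(iii)] $A=\sum_{k=0}^ra_kH_{k,r}$ with $a_k=\sqrt{(2k+1)\lambda_k}/(r+1)$, and for $0\le m\le r$,
\[
\sup_{[0,1]^r}\Bigl(A-\sum_{k\le m}a_kH_{k,r}\Bigr)^2\le\lambda_m .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The operator $Uh(q)=\E[\E(h(Q)\mid x_1,\dots,x_D)\mid Q=q]$ is self-adjoint on $L_2[0,1]$. If $x_1+\dots+x_D=j$, then
\[
\E(Q^k\mid x_1,\dots,x_D)=\frac{(j+1)\cdots(j+k)}{(D+2)\cdots(D+k+1)}.
\]
The $k$th factorial moment of the Binomial$(D,q)$ law is $D(D-1)\cdots(D-k+1)q^k$. Thus $U$ maps $q^k$ to $\lambda_{k,D}q^k$ plus a polynomial of lower degree. By self-adjointness, $U\ell_k=\lambda_{k,D}\ell_k$. This gives the orthonormality in (i), and also
\[
H_{k,D}(q,\dots,q)=\lambda_{k,D}^{1/2}\,\ell_k(q).
\]
A symmetric multilinear polynomial is determined by its restriction to the diagonal and has the same degree. The rest of (i) follows, and so does (ii), since its two sides agree on the diagonal.

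The inner product of $A$ with $H_{k,r}$ is $H_{k,r}(1,\dots,1)/(r+1)=a_k$. From the definition of $\lambda_k$,
\[
(2k+1)\lambda_k=(r+1-k)\lambda_{k-1}-(r-k)\lambda_k .
\]
Summing over $k>m$ gives $(r+1)\sum_{k>m}a_k^2=(r-m)\lambda_m/(r+1)$. Now (iii) follows from \eqref{sup}.
\end{proof}

The model size that corresponds to degree $k$ will be
\[
\kappa_k=\lambda_k\theta^{2k}.
\]
We record some properties of these numbers. Stirling's formula and the inequality $(1-t)/(1+t)\le e^{-2t}$ give, for $0\le k\le D$ and $1\le D\le r$,
\begin{equation}\label{stir}
\lambda_{k,D}\approx e^{-DI(k/D)},\qquad \lambda_k\le e^{-k(k+1)/(r+1)}\le e^{-k^2/r}.
\end{equation}
Put $m_*=\lfloor\alpha_*r\rfloor\ge1$. Since $(1-\alpha_*)/(1+\alpha_*)=1/\theta$, we have $\lambda_k/\lambda_{k-1}\ge1/\theta$ for $1\le k\le m_*$. Hence
\begin{equation}\label{mono}
\theta\le\frac{\kappa_k}{\kappa_{k-1}}\le\theta^2,\qquad \lambda_k\kappa_k\ge\lambda_{k-1}\kappa_{k-1},\qquad 1\le k\le m_* .
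\end{equation}

\medskip
\emph{The truncated procedure.} Fix $1\le m\le m_*$. For $k=1,\dots,m$ let
\[
D_k=\lceil\sqrt2\,k\rceil\le r,\qquad N_k=\Bigl\lfloor\frac{K}{m2^{D_k}}\Bigr\rfloor .
\]
For $l=1,\dots,N_k$ draw a term $S_{kl}$ as above and a uniformly random set $T_{kl}\subset[r]$ of size $D_k$, all independently. Define
\[
\hat f_m=a_0\sum_S\tb_S+\sum_{k=1}^m\frac{a_k}{N_k}\Bigl(\frac{\lambda_k}{\lambda_{k,D_k}}\Bigr)^{1/2}\ \sum_{l=1}^{N_k}w_{S_{kl}}H_{k,D_k}\bigl(x^{S_{kl}}_{T_{kl}}\bigr).
\]
In words, the component of degree $k$ is estimated from subsets of about $\sqrt2\,k$ factors. Larger subsets have smaller variance but need more terms, and the ratio $\sqrt2$ balances the two effects.

\begin{theorem}\label{trunc}
Under the assumptions of this section there is an absolute constant $C_0>0$ with the following property. If $1\le m\le m_*$ and $K\ge r^{C_0}\kappa_m$, then $\hat f_m$ is well defined and lies in the span of a hereditary model with at most $K$ terms. Moreover, at every point
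\[
\E^*(\hat f_m-f_{\tb})^2\le2\lambda_m\|\tb\|_1^2 .
\]
In particular, $\Delta(K,r)\le2\lambda_m$.
\end{theorem}

\begin{proof}
For fixed $k\ge1$ consider the function of $D>k$
\[
D\log2+DI(k/D)=D\log\Bigl(2-\frac{2k^2}{D^2}\Bigr)+k\log\frac{D+k}{D-k}.
\]
It equals $2k\log\theta$ at $D=\sqrt2\,k$, and its derivative is $\log(2-2k^2/D^2)\le\log2$. So \eqref{stir} gives
\begin{equation}\label{cost}
2^{D_k}\preceq\lambda_{k,D_k}\theta^{2k}.
\end{equation}
Since $\lambda_{k,D}$ increases with $D$, the right hand side is at most $\kappa_k\le\kappa_m$. For $C_0$ large enough we thus have $N_k\ge1$, and hence $N_k\ge K/(2m2^{D_k})$. The model has at most $\sum_kN_k2^{D_k}\le K$ terms, the constant included.

By Lemma \ref{hahn}(ii),
\[
\E^*\hat f_m=\sum_S\tb_S\sum_{k\le m}a_kH_{k,r}(x^S).
\]
By Lemma \ref{hahn}(iii), the squared bias is at most $\lambda_m\|\tb\|_1^2$. By \eqref{sup}, $H_{k,D}^2\le D+1$. So the variance, divided by $\|\tb\|_1^2$, is at most
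\[
\sum_{k=1}^m\frac{a_k^2\lambda_k(D_k+1)}{\lambda_{k,D_k}N_k}\preceq\frac1K\sum_{k=1}^m\lambda_k^2\theta^{2k}\preceq\frac{\lambda_m\kappa_m}{K},
\]
where we used \eqref{cost} and \eqref{mono}. For $C_0$ large enough the variance is at most $\lambda_m\|\tb\|_1^2$.
\end{proof}

\section{Least favorable examples}\label{sec:lower}

We give three examples, which together show that Theorems \ref{thin} and \ref{trunc} are sharp. Put
\[
q_*=\frac{2+\sqrt2}{4},\qquad s=\Bigl\lfloor\frac{r+1}{1+\theta}\Bigr\rfloor\ge1,\qquad K_*=\frac12\binom rs .
\]
For $q\le q_*$ we have $\sigma/q\ge1/\theta$. So, with $c_j$ as in \eqref{Aexp},
\begin{equation}\label{levels}
\binom rjc_j\ \text{ is non-decreasing on }0\le j\le s,\qquad 0<q\le q_* .
\end{equation}
At $q=q_*$ we have $\sigma/q=1/\theta$ and $q+\sigma=\gamma$. The numbers $\binom rjc_j$ then sum to $\gamma^r$ and are largest at $j=s$. Since also $c_s\le q_*^r$ and $\gamma/q_*=\sqrt2$, we get
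\begin{equation}\label{mode}
\binom rsc_s\ge\frac{\gamma^r}{r+1}\quad\text{at }q=q_*,\qquad\qquad K_*\ge\frac{2^{r/2}}{2(r+1)}.
\end{equation}

\begin{example}[Many disjoint interactions]
Let $K>K_*$ and $M=\lceil K/K_*\rceil\le2K/K_*$. Take the design $\pi_{q_*}$, and let $f_\beta$ be the average of $M$ products over disjoint blocks of $r$ variables. In the basis $\chi_T$ it has $M\binom rs\ge2K$ coefficients equal to $c_s/M$. A hereditary model of size $K$ misses at least $K$ of them. By \eqref{inv} and \eqref{mode},
\begin{equation}\label{blocks}
\Delta(K,r)\ge\frac{Kc_s^2}{M^2}\ge\frac{\gamma^{2r}}{16(r+1)^2K},\qquad K>K_* .
\end{equation}
\end{example}

\begin{example}[A single interaction]\label{single}
Let $K\le K_*$. Take $d=r$ binary variables and $f_\beta=A$. Fix a hereditary model $\cH$ with at most $K$ terms and a function $g\in\operatorname{span}\cH$, viewed as a multilinear polynomial. Let $b_k$ be the inner product of $g$ and $H_{k,r}$ under $\mu$.

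The design $\mu$ is useful because $\pi_q\le(r+1)\mu$ for every $q$. Indeed, a point with $j$ ones has $\pi_q$-probability at most $1/\binom rj$. A good approximation under $\mu$ is thus good under all the $\pi_q$, and by \eqref{inv} it has at most $K$ non-zero coefficients in each of the corresponding bases.
\end{example}

\begin{lemma}\label{ellipse}
In the setting of Example \ref{single}, for $0\le k\le r$,
\[
|b_k|\le16r^2\sqrt{K/\kappa_k}\ \|A-g\|_\mu .
\]
\end{lemma}

\begin{proof}
Fix $0<q\le q_*$ and write $g=\sum_{T\in\cH}g_T\chi_T$. Put
\[
e_q^2=\|A-g\|_{\pi_q}^2=\sum_{T\in\cH}(g_T-c_{|T|})^2+\sum_{T\notin\cH}c_{|T|}^2 .
\]
We first show that
\begin{equation}\label{head}
\sum_{T\in\cH}c_{|T|}\le2r^{3/2}\sqrt K\,e_q .
\end{equation}

Suppose that $q\ge1/2$, so that $c_j$ is non-increasing. Let $t$ be the least integer with $\binom rt\ge2K$. Then $1\le t\le s$ and $\binom rt\le2rK$. At least half of the sets of size $t$ are outside $\cH$, so $\binom rtc_t^2\le2e_q^2$. By \eqref{levels},
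\[
\sum_{T\in\cH}c_{|T|}\le\sum_{j<t}\binom rjc_j+Kc_t\le(t+1)\binom rtc_t\le r\sqrt{2rK}\,\sqrt2\,e_q ,
\]
which is \eqref{head}.

Suppose that $q<1/2$. The numbers $c_{|T|}^2=q^r\cdot(1-q)^{|T|}q^{r-|T|}$ are proportional to the law of a random set containing each element independently with probability $1-q>1/2$. As $\cH$ is closed under taking subsets, its probability does not increase with the inclusion probability. It is therefore at most $|\cH|2^{-r}\le1/2$. Hence
\[
\sum_{T\in\cH}c_{|T|}^2\le\sum_{T\notin\cH}c_{|T|}^2\le e_q^2,
\]
and \eqref{head} follows from the Cauchy--Schwarz inequality.

Since $e_q\le\sqrt{r+1}\,\|A-g\|_\mu$, we obtain from \eqref{head}
\[
\sum_{T\in\cH}|g_T|\le(1+2r^{3/2})\sqrt K\,e_q\le B,\qquad B:=4r^2\sqrt K\,\|A-g\|_\mu .
\]
Consider the polynomial $G(\zeta)=g(\zeta,\dots,\zeta)$ of a complex variable. We have $G(q+\sigma z)=\sum_Tg_Tz^{|T|}$. Thus
\begin{equation}\label{disc}
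|G(\zeta)|\le B\quad\text{if }|\zeta-q|\le\sqrt{q(1-q)}\ \text{ for some }0<q\le q_* .
\end{equation}
In the coordinates $u=2\zeta-1$ and $u_0=2q-1$, these discs are $|u-u_0|^2\le1-u_0^2$, with $-1<u_0\le1/\sqrt2$. For $u=\sqrt2\cos\phi+\mathrm i\sin\phi$ choose $u_0=(\cos\phi)/\sqrt2$. Then
\[
|u-u_0|^2=\tfrac12\cos^2\phi+\sin^2\phi=1-u_0^2 .
\]
So $|G|\le B$ on the ellipse in the $u$-plane with foci $\pm1$ and semi-axes $\sqrt2$ and $1$, and also inside it by the maximum principle. The sum of the semi-axes is $\theta$.

By Bernstein's estimate \citep[Theorem 8.1]{tref}, a function analytic and bounded by $B$ inside this ellipse has $j$th Chebyshev coefficient at most $2B\theta^{-j}$ in absolute value. The Chebyshev polynomials are bounded by one on $[-1,1]$, and $\ell_k$ is orthogonal to polynomials of degree less than $k$. Therefore
\[
\Bigl|\int_0^1G(q)\ell_k(q)\,dq\Bigr|\le2B\sum_{j\ge k}\theta^{-j}\le4B\theta^{-k}.
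\]
Finally, $G(Q)=\E(g(x)\mid Q)$, so by \eqref{H} the integral equals $\lambda_k^{1/2}b_k$. This gives $|b_k|\le4B/\sqrt{\kappa_k}$.
\end{proof}

We draw two conclusions. The second has no polynomial factor in the loss, which matters when the loss tends to zero slowly. Its proof uses the dual polynomial of \citet{bmtw}. Put
\[
\delta_m=\mathrm P\{\mathrm{Binomial}(r,1/2)<(r-m)/2\}.
\]

\begin{theorem}\label{low}
Let $g$ lie in the span of a hereditary model with at most $K$ terms in $r$ binary variables.
\begin{itemize}
\item[(i)] If $K\le K_*$, then $\|A-g\|_\mu^2\succeq\lambda_k\min(1,\kappa_k/K)$ for all $0\le k\le r$.
\item[(ii)] Let $1\le m\le r/6$ and $K\le\kappa_m/(512r^6)$. There is a design $P\ge\mu/2$, depending only on $r$ and $m$, such that $\|A-g\|_P^2\ge\delta_m^2/4$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $|a_k-b_k|\le\|A-g\|_\mu$. By Lemma \ref{ellipse},
\[
a_k\le\bigl(1+16r^2\sqrt{K/\kappa_k}\bigr)\|A-g\|_\mu .
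\]
Since $a_k^2\approx\lambda_k$, this proves (i).

For (ii), note that $\kappa_m\le\theta^{r/3}\le2^{r/2}$. Thus $K\le K_*$ by \eqref{mode}. Also
\[
\kappa_r=\theta^{2r}\Big/\binom{2r+1}{r}\ge\gamma^{2r}\ge2^{r/2}\ge\kappa_m .
\]
The ratios $\kappa_k/\kappa_{k-1}$ decrease, so $\kappa_k\ge\kappa_m$ for all $m\le k\le r$. The average of $g$ over permutations of the variables is $\sum_kb_kH_{k,r}$. By \eqref{sup} and Lemma \ref{ellipse}, its tail $R=\sum_{k>m}b_kH_{k,r}$ satisfies
\begin{equation}\label{tail}
\sup_{[0,1]^r}R^2\le256\,r^5(r+1)\frac K{\kappa_m}\|A-g\|_\mu^2\le\|A-g\|_\mu^2 .
\end{equation}

Now take $q=1/2$, so that $\chi_T=\prod_{i\in T}(2x_i-1)$, and define on $\{0,1\}^r$
\[
\varphi=\frac{\chi_{[r]}}{4^r\delta_m}\Bigl(\sum_{|T|<(r-m)/2}\chi_T\Bigr)^2 .
\]
The sum has $2^r\delta_m$ terms. Hence $\varphi(1,\dots,1)=\delta_m$, and $\sum_x|\varphi(x)|=1$ by Parseval's identity. The square has degree less than $r-m$, so $\varphi$ involves only those $\chi_T$ with $|T|>m$. It follows that $\sum_x\varphi(x)h(x)=0$ for every polynomial $h$ of degree at most $m$. As $\varphi$ is symmetric, $\sum_x\varphi g=\sum_x\varphi R$.

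Let $P=(\mu+|\varphi|)/2$. By \eqref{tail},
\[
\delta_m=\sum_x\varphi\,(A-g)+\sum_x\varphi R\le\|A-g\|_{|\varphi|}+\|A-g\|_\mu\le2\|A-g\|_P .\qedhere
\]
\end{proof}

Our last example gives the leading constant for large $K$. It also shows that, in this limit, it does not help if each interaction has a coefficient no larger than those of its sub-products.

\begin{example}[Equal coefficients]
Let $d=r$ and $X_i=(x_{i1},\dots,x_{iL})\in\{0,1\}^L$, with $\psi_{i,j}(X_i)=x_{ij}$. Give all the $(L+1)^r$ terms the same coefficient:
\[
f_\beta=\prod_{i=1}^r\frac{1+x_{i1}+\dots+x_{iL}}{L+1}.
\]
Under $P'$, let all the $x_{ij}$ be independent Bernoulli($q_*$). Under $P''$, let $x_{ij}=y_i$ for all $j$, where the $y_i$ are independent Bernoulli($q_*$). Take the design $P=(1-\eta)P'+\eta P''$ with $0<\eta<1$. Write $\Delta=\Delta(K,r)$. There are a hereditary $\cH$ with $|\cH|\le K$ and a function $g=\sum_{S\in\cH}g_S\chi_S$ such that $\|f_\beta-g\|_P^2\le\Delta$. Here the $\chi_S$ correspond to $q=q_*$.

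We evaluate the polynomials $g$ and $f_\beta$ at the point $\boldsymbol\gamma$ with all coordinates equal to $\gamma=q_*+\sigma$. Every $\chi_S$ equals one there. With the mean and the standard deviation taken under $P'$,
\[
g(\boldsymbol\gamma)=\sum_{S\in\cH}g_S\le\E g+\sqrt K\operatorname{sd}(g)\le1+(1+\sqrt K)\sqrt{\frac\Delta{1-\eta}}+\sqrt K\operatorname{sd}(f_\beta).
\]
A term has at most one factor for each $i$. So the substitution $x_{ij}=y_i$ turns $f_\beta-g$ into a multilinear polynomial in $y$. Applying the Cauchy--Schwarz inequality to its $2^r$ coefficients in the basis $\chi_T(y)$ gives
\[
|f_\beta(\boldsymbol\gamma)-g(\boldsymbol\gamma)|\le2^{r/2}\|f_\beta-g\|_{P''}\le2^{r/2}\sqrt{\Delta/\eta}.
\]
As $L\to\infty$, we have $f_\beta(\boldsymbol\gamma)\to\gamma^r$ and $\operatorname{sd}(f_\beta)\to0$. Hence
\begin{equation}\label{equal}
\gamma^r-1\le(1+\sqrt K)\sqrt{\frac{\Delta(K,r)}{1-\eta}}+2^{r/2}\sqrt{\frac{\Delta(K,r)}\eta}.
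\end{equation}
\end{example}

We can now match the upper and the lower bounds.

\begin{theorem}\label{main}
Let $\Delta(K,r)$ be the worst-case loss \eqref{Delta} of hereditary pruning for bases with values in $[0,1]$, and let $\mathcal E$ be given by \eqref{curve}.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for all $r\ge3$ and $K\ge1$,
\[
r^{-C}\le\Delta(K,r)\exp\Bigl\{r\,\mathcal E\Bigl(\frac{\log K}r\Bigr)\Bigr\}\le r^C .
\]
\item[(ii)] Let $r\to\infty$, $\epsilon\to0$ and $\log(1/\epsilon)=o(r)$. Then the least $K$ with $\Delta(K,r)\le\epsilon$ is
\[
(3+2\sqrt2)^{(1+o(1))\sqrt{r\log(1/\epsilon)}} .
\]
The same holds if the supremum in \eqref{Delta} is restricted to $d=r$ binary variables and $f_\beta=X_1\cdots X_r$.
\item[(iii)] As $r\to\infty$, $\Delta(K_r,r)\to0$ if and only if $(\log K_r)/\sqrt r\to\infty$.
\item[(iv)] For every $r\ge3$,
\[
(\gamma^r-1)^2\le\liminf_{K\to\infty}K\Delta(K,r)\le\limsup_{K\to\infty}K\Delta(K,r)\le\gamma^{2r}.
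\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $F(K)=\exp\{-r\mathcal E(r^{-1}\log K)\}$ for real $K\ge1$. On $[0,\alpha_*]$ we have $0\le I'\le\log\theta$. So the slope $I'/(2\log\theta-I')$ of the first piece of $\mathcal E$ lies in $[0,1]$. Consequently $F(K)\le\gamma^{2r}/K$ for all $K$, and $F(K)\approx F(K')$ whenever $K\approx K'$. By \eqref{stir} and \eqref{curve}, we have $\kappa_{m_*}\approx e^{r\rho_*}$ and
\[
F(\kappa_m)\approx\lambda_m\quad(0\le m\le m_*),\qquad
F(K)\approx\frac{\gamma^{2r}}K\approx\frac{\lambda_{m_*}\kappa_{m_*}}K\quad(K\ge\kappa_{m_*}).
\]

We first bound $\Delta$ from above. If $K\ge\kappa_{m_*}$, use Theorem \ref{thin}(ii). If $K<r^{C_0}\kappa_1$, then $\Delta(K,r)\le1\approx F(K)$. In the remaining case, let $m$ be the largest index in $\{1,\dots,m_*\}$ with $r^{C_0}\kappa_m\le K$. Then $m<m_*$, so $K\approx\kappa_m$ by \eqref{mono}. Theorem \ref{trunc} gives $\Delta(K,r)\le2\lambda_m\approx F(K)$.

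For the lower bound, use \eqref{blocks} if $K>K_*$. Otherwise apply Theorem \ref{low}(i) with the largest $k\le m_*$ such that $\kappa_k\le K$. This gives $\Delta(K,r)\succeq\lambda_k\kappa_k/K$. If $k=m_*$, the right hand side is $\approx F(K)$. If $k<m_*$, then $K\approx\kappa_k$, and it is $\approx\lambda_k\approx F(K)$.

\smallskip
(ii) Note that $\theta^2=3+2\sqrt2$. Put $v=\sqrt{r\log(1/\epsilon)}$, so that $v/\sqrt r\to\infty$ and $v=o(r)$. From the product formula for $\lambda_m$,
\begin{equation}\label{kap}
\log\kappa_m=(2\log\theta+o(1))\,m\qquad\text{if }m=o(r).
\end{equation}
For $m=\lceil\sqrt{r\log(2/\epsilon)}\,\rceil\sim v$ we have $2\lambda_m\le\epsilon$ by \eqref{stir}. By Theorem \ref{trunc}, $\lceil r^{C_0}\kappa_m\rceil$ terms suffice.

Conversely, fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)v\rfloor$. The moderate deviation estimate for the binomial law gives $\log\delta_m\sim-m^2/(2r)$. So $\delta_m^2/4>\epsilon$ for large $r$. By Theorem \ref{low}(ii), the single product needs more than $\kappa_m/(512r^6)$ terms. It remains to use \eqref{kap} and $\log r=o(v)$, and to let $\eta\to0$.

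\smallskip
(iii) If $(\log K_r)/\sqrt r\to\infty$, choose $m$ with $m/\sqrt r\to\infty$, $m=o(r)$ and $m=o(\log K_r)$. Theorem \ref{trunc} gives $\Delta(K_r,r)\le2e^{-m^2/r}\to0$.

If $\log K_r\le c\sqrt r$ along a subsequence, with $c>0$, take $m=\lceil c\sqrt r\,\rceil$. Since $2\log\theta>1$, \eqref{kap} shows that Theorem \ref{low}(ii) applies for large $r$ in this subsequence. By the central limit theorem, $\delta_m$ has a positive limit.

\smallskip
(iv) The upper bound is Theorem \ref{thin}(ii), which also shows that $\Delta(K,r)\to0$ as $K\to\infty$. For the lower bound, let $K\to\infty$ and then $\eta\to0$ in \eqref{equal}.
\end{proof}

For instance, with $r=20$, adding all the sub-products after pruning multiplies the remainder in \eqref{maurey} by $2^{20}>10^6$. By part (iv), the best possible factor for large $K$ lies between $1770$ and $1870$. Part (iii) says that a hereditary model of size $K$ can absorb interactions of order $o(\log^2K)$ with vanishing loss, although it contains no term of order above $\log_2K$.

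Finally, the examples of Theorem \ref{low} do not require a huge sample: up to a factor $2$, they hold for a design with $n=O(r^2K^2)$ points. To see this, let $P\ge\mu/2$ and $K\le K_*$. Consider $h=cA-g$, where $c$ is real and $g$ is in the span of a hereditary model of size at most $K$. In the basis for $q=1/2$, all coefficients of $A$ are equal and $g$ misses at least half of them. Hence $\|cA\|_{\pi_{1/2}}\le\sqrt2\,\|h\|_{\pi_{1/2}}$ and $\|g\|_{\pi_{1/2}}\le\theta\|h\|_{\pi_{1/2}}$. At every vertex other than $(1,\dots,1)$,
\[
h^2=g^2\le K\|g\|_{\pi_{1/2}}^2\le12(r+1)K\|h\|_P^2 .
\]
The resulting bound on $h^2$ also holds at $(1,\dots,1)$, which has $P$-probability at least $1/(2r+2)$.

By the matrix Chernoff inequality \citep{tropp}, if $\sup h^2\le\Lambda\|h\|_P^2$ on a space of dimension at most $K+1$, then an i.i.d.\ sample of size $n$ from $P$ satisfies $\|h\|^2\ge\|h\|_P^2/2$ on that space, except with probability at most $(K+1)e^{-n/(8\Lambda)}$. A union bound over the at most $2^{rK}$ models proves the claim. In the range of Theorem \ref{main}(ii) this gives $n=e^{o(r)}$ observations against $2^r$ candidate terms, which is the high-dimensional situation that BRT had in mind.

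\begin{thebibliography}{99}

\bibitem[Benkeser and van der Laan(2016)]{hal}
Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. In \emph{IEEE International Conference on Data Science and Advanced Analytics}, 689--696.

\bibitem[Bickel, Ritov and Tsybakov(2008)]{brt}
Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2008). Hierarchical selection of variables in sparse high-dimensional regression. arXiv:0801.1158.

\bibitem[Bien et al.(2013)]{btt}
Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. \emph{Ann. Statist.}, 41, 1111--1141.

\bibitem[Bogdanov et al.(2019)]{bmtw}
Bogdanov, A., Mande, N.~S., Thaler, J. and Williamson, C. (2019). Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

\bibitem[Buhrman et al.(1999)]{bcwz}
Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. In \emph{40th IEEE Symposium on Foundations of Computer Science}, 358--368.

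\bibitem[Cohen and Migliorati(2016)]{cm}
Cohen, A. and Migliorati, G. (2016). Multivariate approximation in downward closed polynomial spaces. arXiv:1612.06690.

\bibitem[Derriennic(1981)]{der}
Derriennic, M.~M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory}, 31, 325--343.

\bibitem[Huang and Viola(2019)]{hv}
Huang, X. and Viola, E. (2019). Approximate degree-weight and indistinguishability. \emph{Electronic Colloquium on Computational Complexity}, TR19-085.

\bibitem[Kahn et al.(1996)]{kls}
Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16, 465--477.

\bibitem[Nelder(1977)]{nelder}
Nelder, J.~A. (1977). A reformulation of linear models. \emph{J. Roy. Statist. Soc. Ser. A}, 140, 48--77.

\bibitem[Nisan and Szegedy(1994)]{ns}
Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 301--313.

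\bibitem[Pisier(1981)]{pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, Exp. 5.

\bibitem[Trefethen(2013)]{tref}
Trefethen, L.~N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM, Philadelphia.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.

\end{thebibliography}

\end{document}
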